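# Sharp Sample Complexity Bounds for Boolean Concepts with Few Relevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Almuallim and Dietterich showed that any algorithm implementing the MIN-FEATURES bias PAC-learns a concept with $p$ relevant features out of $n$ from $\frac1\epsilon[\ln\frac1\delta+p\ln n+2^p\ln 2]$ examples. They also showed that this is optimal up to a constant factor. This paper determines the optimal number of examples to within a factor $1+o(1)$ whenever the term $2^p$ is either negligible or dominant. At fixed confidence, the answers are $\frac{p\log_2 n}{2\epsilon}$ and $\frac{2^p}{2e\epsilon}$, respectively. In the first case we also obtain the full dependence on $\epsilon$ and $\delta$.

The main tool is a new algorithm, ORDERED-VOTE. It improves the Occam's razor bound for arbitrary finite classes, and a matching lower bound shows that the improvement is asymptotically the best possible.

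We also show that the MIN-FEATURES bias is not optimal when irrelevant features are plentiful. At fixed confidence and as $\epsilon\to0$, every implementation of it needs asymptotically $2\ln2\approx1.39$ times the optimal number of examples, however it breaks ties. Our lower bounds hold for randomized algorithms, and the optimal leading terms are attained by deterministic ones.

## 1 Introduction

The usual way to bound the sample size of a learner is to count its hypotheses and show that no inaccurate one is likely to survive the training sample [3]. This argument treats all consistent hypotheses alike, and the lower bounds that accompany it match only up to a constant factor. It therefore cannot tell us whether a given bias makes the best use of the data.

A basic instance is the MIN-FEATURES bias, which selects a consistent hypothesis with as few relevant features as possible. For a target with $p$ relevant features out of $n$, Almuallim and Dietterich [1] proved that

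$$\frac1\epsilon\left[\ln\frac1\delta+p\ln n+2^p\ln2\right]\tag{1}$$

examples suffice under this bias, and that every algorithm needs a constant fraction of this number.

Our aim is to remove the constant-factor gap. Define

$$M(b,\epsilon,\delta)=\min_{0<\lambda\le1}\ \frac{\ln\frac1\delta+b\ln\frac1{1-\lambda/2}}{\ln\frac1{1-\lambda\epsilon}}.\tag{2}$$

We first prove that $\lceil M(p\log_2n+2^p,\epsilon,\delta)\rceil$ examples always suffice. The choice $\lambda=1$ already implies (1). We then prove that, for $\epsilon\le1/6$ and $\delta\le1/10$, the optimal sample size is

$$(1+o(1))\cdot\begin{cases}M(p\log_2n,\epsilon,\delta)&\text{if }2^p=o\left(p\ln n+\ln\frac1\delta\right),\\[4pt] 2^p/(2e\epsilon)&\text{if }p\ln n+\ln\frac1\delta=o(2^p).\end{cases}$$

At fixed $\delta$, the first expression is asymptotic to $p\log_2n/(2\epsilon)$. The second is smaller than (1) by the factor $2e\ln2\approx3.77$. When $2^p$ has the same order as the other two terms together, we do not determine the constant.

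Next we return to MIN-FEATURES itself. In the second case, a suitable implementation is optimal. In the first case, every implementation needs the value of (2) at $\lambda=1$. For $\delta=n^{-\gamma p}$ and $\epsilon\to0$, this makes the bias asymptotically optimal exactly when $\gamma\ge\frac1{\ln2}-1\approx0.443$.

Several earlier results are close to ours. Hanneke [10] determined the sample complexity of every class up to a constant factor, matching the lower bound of [7]. For our class this gives the same order as [1]. The constant $1/(2e)$ appears in the classical lower bound on expected error for a shattered set [6, Chapter 14], and our lower bound in the second case is that argument. It is also known that choosing a hypothesis from the target class can be suboptimal for some classes [2, 4].

The quantity $\frac12\log_2N$ is known to bound the expected number of on-line mistakes for a class of $N$ concepts [5], and there is a Bayesian counterpart in [11]. With on-line to batch conversion [12], these results anticipate our upper constant at fixed confidence. Our voting rule is a variant of the randomized rules in [5]. Running an on-line rule along a fixed ordering of the instances is an idea from sample compression [9]. To our knowledge, the tail bound behind (2), its optimality at every confidence level, and the sharp analysis of MIN-FEATURES are new. We do not improve running times, for which see [14, 16].

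## 2 Preliminaries

Let $U_n=\{0,1\}^n$, with $n\ge2$. A *concept* is a function $c:U_n\to\{0,1\}$. A feature is *relevant* to $c$ if flipping it changes the value of $c$ on some instance. For $1\le p\le n$, let $C_{n,p}$ be the class of concepts with at most $p$ relevant features. This is the class of complexity $s=n+2^p$ in [1].

A *sample* of size $m$ consists of $m$ independent draws from a distribution $D$, labeled by $c$. The *error* of a hypothesis $h:U_n\to\{0,1\}$ is $\Pr_{X\sim D}[h(X)\ne c(X)]$. An algorithm *learns* a class from $m$ examples if, for every $c$ in the class and every $D$, its error exceeds $\epsilon$ with probability at most $\delta$.

Algorithms may be randomized and may depend on $n,p,\epsilon,\delta$. As in [1], the hypothesis need not belong to the class. Let $m_L$ be the least $m$ from which $L$ learns $C_{n,p}$, and let $m^*=\min_Lm_L$. To prove a lower bound, it suffices to choose $(c,D)$ at random and show that the average failure probability exceeds $\delta$.

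A hypothesis is *consistent* if it agrees with the sample. A set of features is *sufficient* if some consistent hypothesis depends only on those features. An algorithm *implements MIN-FEATURES* if it always returns a consistent hypothesis with the fewest relevant features.

Throughout, we write

$$d=p\log_2n,\qquad\Lambda=\ln\frac1\delta,\qquad\phi(x)=\ln\frac1{1-x}.$$

Asymptotic statements refer to arbitrary sequences of parameters with $0<\epsilon\le1/6$ and $0<\delta\le1/10$. In particular, $\epsilon$ and $\delta$ may be fixed or may tend to zero. We write $A\sim B$ for $A/B\to1$.

**Lemma 1** *Let $b>0$ and $\epsilon\le1/2$.*

*(a) $\frac b{2\epsilon}\le M(b,\epsilon,\delta)\le\frac1\epsilon\left(\frac b2+\sqrt{b\Lambda}+\Lambda\right)$.*

*(b) $M$ changes by a factor $1+o(1)$ if $b$ changes by $o(b+\Lambda)$, or if $\Lambda$ or $\epsilon$ changes by a factor $1+o(1)$ (with $\epsilon$ remaining at most $1/2$).*

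*(c) For $0<\eta\le1$, restricting (2) to $\lambda\ge\eta$ increases the minimum by at most a factor $1+\eta$.*

**Proof:** Convexity and the power series of $\phi$ give

$$\lambda\epsilon\le\phi(\lambda\epsilon)\le2\epsilon\,\phi(\lambda/2),\qquad\phi(\lambda/2)\le\lambda/2+\lambda^2/5.$$

The lower bound in (a) follows at once. For the upper bound, take $1/\lambda=1+\sqrt{b/(5\Lambda)}$.

The numerator in (2) is at least $(b+\Lambda)\phi(\lambda/2)$ and at least $\Lambda$. This proves (b) for changes in $b$ and $\Lambda$. For changes in $\epsilon$, note that $\phi'\le2$ on $[0,1/2]$, so

$$\phi(\kappa x)\le(2\kappa-1)\phi(x)\qquad(\kappa\ge1,\ 0\le\kappa x\le1/2).\tag{3}$$

For (c), suppose we raise $\lambda$ to $\eta$. The coefficient of $\Lambda$ decreases. The coefficient of $b$ moves from at least $1/(2\epsilon)$ to at most $(1+\eta)/(2\epsilon)$. □

## 3 A Weighted Form of the MIN-FEATURES Bias

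Instead of selecting one hypothesis with few features, we let all such hypotheses vote. Let $\pi$ be a probability distribution on concepts. Given $0<\lambda\le1$, define $a\in(0,1]$ by $2^{-a}=1-\lambda/2$.

**Algorithm** ORDERED-VOTE$(\pi,\lambda,\mathit{Sample})$

1. Let $V$ be the set of all concepts.
2. For each $X\in U_n$, in lexicographic order:
   - If $X$ occurs in the sample with label $y$, set $h(X)=y$ and delete from $V$ the concepts that disagree with this label.
   - Otherwise, let $w_y$ be the fraction of the weight $\pi(V)$ held by concepts that label $X$ with $y$. Using a fresh coin, set $h(X)=1$ with probability
   $$\frac{1-w_0^a}{2-w_0^a-w_1^a},$$
   and set $h(X)=0$ otherwise. Leave $V$ unchanged.
3. Return $h$.

The vote at $X$ uses only the examples that precede $X$ in the ordering. This restriction allows an induction over the instance space.

**Example:** Suppose $w_1=3/4$. For $\lambda=1$, the algorithm follows the majority with probability $0.75$. As $\lambda\to0$, this probability approaches $\ln4/\ln(16/3)\approx0.83$. □

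For $C_{n,p}$, we obtain $\pi$ by choosing a set of $p$ features uniformly and then a truth table on them uniformly. Every $c\in C_{n,p}$ then has

$$\pi(c)\ge2^{-(d+2^p)}.\tag{4}$$

The weight of the concepts consistent with given examples is proportional to $\sum_Q2^{-o_Q}$. Here $Q$ ranges over the sufficient $p$-sets, and $o_Q$ is the number of assignments to $Q$ that occur in the examples. Thus one value $h(X)$ can be computed with $O\big(\binom np\big)$ passes through the sample, which is comparable to the exhaustive search in [1].

If $p$ is unknown, we may first choose the number $i$ of features with probability proportional to $1/i!$. This loses at most a factor $e$ in (4), simultaneously for all $p$.

## 4 Sample Complexity Analysis

### 4.1 An Upper Bound for All Parameters

For a class of $2^b$ concepts, the Occam's razor argument [3] bounds the failure probability by $2^b(1-\epsilon)^m$. That bound is the case $\lambda=1$ of the following lemma.

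**Lemma 2** *Suppose $\pi(c)\ge2^{-b}$. For every $D$, every $m$ and every $0\le u<1$, ORDERED-VOTE satisfies*

$$\Pr[\mathrm{error}>u]\le(1-\lambda/2)^{-b}(1-\lambda u)^m.$$

**Proof:** Consider an instance $X$ and a current set $V$ containing $c$. Let $w=w_{c(X)}$, and let $\ell$ be the probability of a wrong guess at $X$. Concavity gives $w_0^a+w_1^a\le2^{1-a}=2-\lambda$. Hence $\ell\le(1-w^a)/\lambda$, that is,

$$\lambda\ell+w^a\le1.\tag{5}$$

This is the only property of the voting rule that we use.

List the instances as $X_1,\dots,X_T$. Put $R_i=\sum_{j>i}D(X_j)$ and $\Phi(V)=(\pi(V)/\pi(c))^a\ge1$.

Imagine starting the algorithm at $X_{i+1}$ with the set $V$, on a sample from $\{X_{i+1},\dots,X_T\}^m$. Give each such sample the product of the $D$-probabilities of its entries as its weight, without normalizing. Let $P_i(V,m,u)$ be the weighted sum, over these samples, of the probability that the misclassified instances among $X_{i+1},\dots,X_T$ have $D$-mass greater than $u$.

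Write $[t]^m=t^m$ for $t>0$ and $[t]^m=0$ for $t\le0$, including when $m=0$. We show by downward induction on $i$ that

$$P_i(V,m,u)\le\Phi(V)\,[R_i-\lambda u]^m\tag{6}$$

for all $V\ni c$, all $m\ge0$ and all real $u$.

For $i=T$, the left side is $1$ if $m=0$ and $u<0$, and is $0$ otherwise. So (6) holds.

For the inductive step, put $\mu=D(X_{i+1})$ and $t=R_{i+1}-\lambda u$. If $X_{i+1}$ is absent from the sample, then $V$ is unchanged, and with probability $\ell$ the remaining threshold drops to $u-\mu$. If it occurs $j\ge1$ times, it is classified correctly and $\Phi$ is multiplied by $w^a$. Therefore

$$\frac{P_i(V,m,u)}{\Phi(V)}\le(1-\ell)[t]^m+\ell\,[t+\lambda\mu]^m+w^a\sum_{j=1}^m\binom mj\mu^j[t]^{m-j}.$$

If $t\le0$, only the middle term remains, and it is at most $[t+\mu]^m$. If $t>0$, convexity gives

$$(t+\lambda\mu)^m-t^m\le\lambda\big((t+\mu)^m-t^m\big).$$

By (5), the right side is then at most

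$$t^m+(\lambda\ell+w^a)\big((t+\mu)^m-t^m\big)\le(t+\mu)^m.$$

Since $t+\mu=R_i-\lambda u$, this proves (6).

Finally, $R_0=1$, and the initial value of $\Phi$ is at most $2^{ab}=(1-\lambda/2)^{-b}$. □

**Theorem 1** *For all $1\le p\le n$ and $0<\epsilon,\delta<1$,*

$$m^*\le\big\lceil M(p\log_2n+2^p,\epsilon,\delta)\big\rceil.$$

**Proof:** Apply Lemma 2 with (4), with $u=\epsilon$, and with the value of $\lambda$ that attains the minimum in (2). □

### 4.2 A Matching Lower Bound

We first prove the lower bound for the $2^k$ linear functions $z\mapsto\langle\theta,z\rangle$ on $\mathbb F_2^k$. These will later be embedded in $C_{n,p}$. The hard distribution combines a single point that the sample may miss with a subspace that it may visit too rarely.

**Lemma 3** *As $k\to\infty$, every algorithm that learns the linear functions on $\mathbb F_2^k$ needs at least $(1-o(1))M(k,\epsilon,\delta)$ examples.*

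**Proof:** Suppose the algorithm learns from $m$ examples. Put

$$t=\lceil\log_2k\rceil,\qquad\rho=2^{-t},\qquad r=k-2t-2,\qquad\epsilon'=\frac\epsilon{1-\rho}.$$

Let $W=\{z:z_k=0\}$ and $z^*=(0,\dots,0,1)$. For a parameter $0<\nu\le2\epsilon'$, each draw has one of three types:

- with probability $\epsilon'-\nu/2$, it is $z^*$;
- with probability $\nu$, it is uniform in $W$;
- with probability $\mu_0=1-\epsilon'-\nu/2$, it is $0$.

Choose $\theta$ uniformly. Let $E$ be the event that no draw has the first type and at most $r$ have the second.

*Claim:* Given $E$, the error exceeds $\epsilon$ with probability at least $1/4$.

To see this, condition also on the types, the sample and the algorithm's coins. This fixes $h$. The restriction of the target to $W$ is uniform over at least $2^{k-1-r}=2\rho^{-2}$ linear functions, and the label of $z^*$ is an independent fair bit. By Parseval's identity, at most $\rho^{-2}$ linear functions differ from $h$ on at most a fraction $(1-\rho)/2$ of $W$. So, with probability at least $1/4$, the error exceeds

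$$\epsilon'-\nu/2+\nu(1-\rho)/2\ge(1-\rho)\epsilon'=\epsilon.$$

This proves the claim. Consequently, for every $\nu$,

$$\Pr[E]\le4\delta\le0.4.\tag{7}$$

Take $\nu=2\epsilon'$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$. Hence (7) forces

$$m>r/(2\epsilon').\tag{8}$$

Next consider the quantity $\nu(1-\lambda/2)/(1-\lambda\epsilon')$. First increase $\lambda$ from $0$ to $1$ with $\nu=2\epsilon'$. Then decrease $\nu$ to $0$ with $\lambda=1$. The quantity moves continuously from $2\epsilon'$ to $0$. By (8), it equals $r/m$ at some point with $\lambda,\nu>0$.

On both parts of this path, $\mu_0+\nu(1-\lambda/2)=1-\lambda\epsilon'$. At the chosen point, therefore,

$$\Pr[E]\ge\binom mr\nu^r\mu_0^{m-r}=(1-\lambda/2)^{-r}(1-\lambda\epsilon')^m\cdot\binom mr\left(\frac rm\right)^r\left(1-\frac rm\right)^{m-r}.$$

For $0<r<m$, the product after the dot is at least $1/\sqrt{8r}$ [13, Chapter 10, Lemma 7]. Together with (7), this gives

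$$m\ge M\big(r,\epsilon',12\sqrt r\,\delta\big)\qquad\text{whenever }12\sqrt r\,\delta<1.\tag{9}$$

We have $r\sim k$ and $\epsilon'\sim\epsilon$. By passing to subsequences, we may assume that $\Lambda=o(k)$ or $\Lambda=\Omega(k)$. In the first case, the lemma follows from (8) and Lemma 1(a). In the second, it follows from (9) and Lemma 1(b). □

Lemma 2 with a uniform prior and Lemma 3 give the sharp form of the Occam's razor bound.

**Corollary 1** *As $N\to\infty$, the largest optimal sample size over classes of at most $N$ Boolean concepts is $(1+o(1))M(\log_2N,\epsilon,\delta)$.*

### 4.3 Large Truth Tables

When $2^p$ dominates, a different algorithm does better.

**Definition:** A *cell* of a feature set $Q$ is the set of instances with a given assignment to $Q$. If $Q$ is sufficient, let $h_Q$ label each cell that meets the sample as the sample does, and each other cell by its own fair coin. RANDOM-FILL returns $h_Q$ for the lexicographically first sufficient set of minimum size. □

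RANDOM-FILL implements MIN-FEATURES. The set it selects may be wrong, and a cell may then contain instances of both labels. The next proof shows that the extra error from such cells is offset by their chance of making $Q$ insufficient.

**Lemma 4** *For $c\in C_{n,p}$, every $D$, $m\ge1$, $u\ge0$ and $0<\lambda\le1/4$, RANDOM-FILL satisfies*

$$\Pr[\mathrm{error}>u]\le\frac{e^2}{\lambda^2}(n+1)^p\exp\left(\frac{\lambda2^p}{2e(1-\lambda)}-\lambda(1-\lambda)um\right).$$

**Proof:** Fix $Q$ with $|Q|\le p$. Let $I$ indicate that $Q$ is sufficient, and let $Y$ be the error of $h_Q$, with $Y=0$ if $I=0$.

*Part 1: a Poisson sample.* Suppose the sample size $N$ is Poisson with mean $m$. The cells are then independent, so $\mathbb E[Ie^{\lambda mY}]$ is a product with one factor per cell.

Consider a cell whose positive and negative instances have masses $\sigma/m$ and $\tau/m$. Put

$$\alpha=1-e^{-\sigma},\qquad\beta=1-e^{-\tau},\qquad f(x)=e^{-x}(e^{\lambda x}-1).$$

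The factor for this cell is

$$\begin{aligned}G&=e^{-\sigma-\tau}\,\frac{e^{\lambda\sigma}+e^{\lambda\tau}}2+e^{-\sigma}\beta e^{\lambda\sigma}+e^{-\tau}\alpha e^{\lambda\tau}\\&=1-\alpha\beta+f(\sigma)\frac{1+\beta}2+f(\tau)\frac{1+\alpha}2.\end{aligned}$$

Convexity gives $f(x)\le\lambda(1-e^{-x})$, so

$$G\le1+\frac{f(\sigma)+f(\tau)}2-(1-\lambda)\alpha\beta.$$

We also have $f(x)\le\lambda xe^{-(1-\lambda)x}\le\frac\lambda{e(1-\lambda)}$. By symmetry, assume $\alpha\ge\beta$.

- If $(1-\lambda)\alpha\ge\lambda/2$, then $f(\tau)/2\le(1-\lambda)\alpha\beta$. Hence $G\le1+f(\sigma)/2$.
- Otherwise, $G\le1+\lambda\alpha\le1+\frac{\lambda^2}{2(1-\lambda)}$.

Since $\lambda<1/e$, both cases give $G\le1+\frac\lambda{2e(1-\lambda)}$. Thus

$$\mathbb E_{\rm Poisson}[Ie^{\lambda mY}]\le\exp\left(\frac{\lambda2^p}{2e(1-\lambda)}\right).\tag{10}$$

*Part 2: a sample of size $m$.* Fix the coins of all cells and the first $m$ examples, and suppose $I=1$. With probability $(1-Y)^i$, the next $i$ examples all agree with $h_Q$. In that case neither $I$ nor $h_Q$ changes.

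For $0\le i\le\sqrt m$, Stirling's bound gives

$$\Pr[N=m+i]\ge\frac1{e\sqrt m}\,e^{-i(i+1)/(2m)}\ge\frac1{e^2\sqrt m}.$$

Also, $\sum_{i<J}(1-Y)^i\ge J/(1+JY)$ for every positive integer $J$. It follows that

$$\sum_{i\ge0}\Pr[N=m+i](1-Y)^i\ge\frac1{e^2(1+mY)}\ge\frac{\lambda^2}{e^2}e^{-\lambda^2mY}.$$

So, for a sample of size exactly $m$, the expectation $\mathbb E[Ie^{\lambda(1-\lambda)mY}]$ is at most $e^2/\lambda^2$ times the right side of (10).

RANDOM-FILL selects one of at most $(n+1)^p$ sets of size at most $p$. Markov's inequality and a union bound finish the proof. □

### 4.4 The Optimal Sample Size

We now combine these bounds.

**Theorem 2** *Let $0<\epsilon\le1/6$ and $0<\delta\le1/10$.*

*(i) If $2^p=o\left(p\ln n+\ln\frac1\delta\right)$, then $m^*\sim M(p\log_2n,\epsilon,\delta)$. If, in addition, $\ln\frac1\delta=o(p\ln n)$, then*

$$m^*\sim\frac{p\log_2n}{2\epsilon}.$$

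*(ii) If $p\ln n+\ln\frac1\delta=o(2^p)$, then*

$$m^*\sim\frac{2^p}{2e\epsilon},$$

*and RANDOM-FILL attains this asymptotic sample size.*

**Proof:**

*Part (i).* The upper bound follows from Theorem 1 and Lemma 1(b). For the lower bound, by passing to subsequences we may assume that $d=o(\Lambda)$ or $2^p=o(d)$.

Suppose $d=o(\Lambda)$. Put mass slightly above $\epsilon$ on the all-one instance and the rest on the all-zero instance. Choose the target uniformly from the constant $0$ and the feature $x_1$. If the sample misses the all-one instance, the algorithm fails with probability at least $1/2$. Letting the mass decrease to $\epsilon$ gives $\frac12(1-\epsilon)^{m^*}\le\delta$. Hence $m^*\ge(\Lambda-\ln2)/\phi(\epsilon)$. This is asymptotic to the value of (2) at $\lambda=1$, which is at least $M(d,\epsilon,\delta)$.

Suppose $2^p=o(d)$. We use the standard device of tabulating inner products on blocks, as in [16]. Let $l=\lfloor\log_2(n/p)\rfloor$ and $k=pl$. Then $d-p\log_2(2p)\le k\le d$, so $k\sim d\to\infty$.

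Map $z=(z_1,\dots,z_p)\in(\mathbb F_2^l)^p$ to the instance with features

$$x_{j,v}=\langle v,z_j\rangle\qquad(1\le j\le p,\ v\in\mathbb F_2^l),$$

and set the remaining features to $0$. The linear function $\langle\theta,z\rangle$ becomes $\bigoplus_jx_{j,\theta_j}$, which belongs to $C_{n,p}$. A learner for $C_{n,p}$ thus yields a learner for the linear functions on $\mathbb F_2^k$. Lemmas 3 and 1(b) give the lower bound. The last assertion of (i) follows from Lemma 1(a).

*Part (ii).* Fix $0<\lambda\le1/4$ and take $m=\lceil2^p/(2e\epsilon(1-\lambda)^3)\rceil$. At $u=\epsilon$, the exponent in Lemma 4 is at most $-\lambda^2(1-\lambda)\epsilon m$. Since $d+\Lambda=o(\epsilon m)$, the bound of that lemma is at most

$$\delta e^{-\Omega(\epsilon m)}.\tag{11}$$

As $\lambda$ can be arbitrarily small, the upper bound follows.

For the lower bound, fix $0<\eta\le1/20$ and take $m=\lfloor(1-\eta)2^p/(2e\epsilon)\rfloor$. Because $\epsilon\le1/6$, we have $m\ge2^p$. Choose a uniform truth table on the first $p$ features, and pick one instance from each cell. Give $2^p-1$ of these instances mass $1/m$ each, and give the last one the remaining mass.

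Let $Z$ count the instances among the first $2^p-1$ that the sample misses. Its mean is $(2^p-1)(1-1/m)^m\sim2^p/e$. Its variance is at most its mean, since the events counted are negatively correlated. Given the sample and the algorithm's coins, the number of mistakes on these instances is $\mathrm{Bin}(Z,1/2)$.

With probability tending to one, the error is therefore at least $(1-o(1))2^p/(2em)>\epsilon$. No algorithm succeeds with fewer examples either, since extra examples can be ignored. □

For fixed $p$, $\epsilon$ and $\delta$, the proofs also give the order of the next term:

$$m^*=\frac{p\log_2n}{2\epsilon}+\Theta\big(\sqrt{\log n}\big).$$

The upper bound is Theorem 1 with Lemma 1(a). For the lower bound, apply the central limit theorem to (7) with $\nu=2\epsilon'$, noting that $r=d-O(\log d)$ and $\epsilon'=\epsilon(1+O(1/d))$.

## 5 The Cost of the MIN-FEATURES Bias

One might hope that careful tie-breaking would make MIN-FEATURES optimal in case (i) as well. The next theorem shows that tie-breaking has no effect on the leading term. Its proof surrounds each relevant feature with imperfect copies that the sample cannot distinguish from it.

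**Theorem 3** *If $2^p=o\left(p\ln n+\ln\frac1\delta\right)$, then every algorithm $L$ that implements MIN-FEATURES, randomized or not, has*

$$m_L\sim\frac{p\ln n+\ln\frac1\delta}{\ln\frac1{1-\epsilon}}.$$

**Proof:** The algorithm returns a consistent member of $C_{n,p}$. Its failure probability is thus at most $n^p2^{2^p}(1-\epsilon)^m$, as in [1, 3]. This gives the upper bound.

If $d=o(\Lambda)$, the lower bound was shown in the proof of Theorem 2. We may therefore assume $2^p=o(d)$, so that $n\to\infty$ and $p=O(\log\log n)$. Fix $0<\eta<1$ and suppose that

$$m\,\phi(\epsilon)\le(1-\eta)(\Lambda+p\ln n).$$

We show that $L$ fails at this sample size. By Theorem 2 and Lemma 1(a), we need only consider $m\ge d$.

*The parameters.* Put $\zeta=m^{-1/2}$ and $\epsilon'=\epsilon/(1-2\zeta)$. Let $\mu$ be the largest number in $[0,\epsilon']$ with $(1-\mu)^m\ge2\delta$. Define $\beta$ by $(1-\mu)(1-\beta)=1-\epsilon'$.

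By (3), eventually $m\phi(\epsilon')\le(1-\eta/2)(\Lambda+p\ln n)$. Either $\beta=0$ or $m\phi(\mu)=\Lambda-\ln2$. In both cases,

$$m\,\phi(\beta)\le(1-\eta/2)\,p\ln n+\ln2.\tag{12}$$

*The construction.* Form $p$ groups of $g=\lfloor n/p\rfloor$ features. Any leftover features are always $0$. In each group, choose a *true* feature uniformly and independently. The target is the disjunction of the true features.

With probability $\mu$, a draw is *special*: the true features are $1$ and all others are $0$. A draw that is not special is the all-zero instance with probability $\zeta$. Otherwise it has *type* $j$, for a uniform $j\in\{1,\dots,p\}$. In a draw of type $j$:

- the true feature of group $j$ is $1$;
- each other feature of group $j$ is independently $0$ with probability $\beta$ and $1$ otherwise;
- all features outside group $j$ are $0$.

*The hypothesis returned.* Condition on the absence of special draws, an event of probability at least $2\delta$. Let $m_j$ count the draws of type $j$. With probability $1-o(1)$, the all-zero instance appears and

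$$1\le m_j\le(1+\eta/4)\,m/p\qquad\text{for all }j.$$

This follows from $\zeta m\to\infty$ and Chebyshev's inequality, since $p^2/m\to0$. Condition on any sequence of types with these properties.

A consistent hypothesis must separate the all-zero instance from the positive examples of every type. It therefore has a relevant feature in every group. The hypothesis $h$ returned by $L$ has at most $p$ relevant features, so it has exactly one in each group and no others. The one in group $j$ must equal $1$ in all examples of type $j$. Call any feature of group $j$ with this property a *survivor*.

The likelihood of the sample is the same whichever survivor is the true feature. Given the sample, the true feature is thus uniform among the survivors. Their number is distributed as $1+\mathrm{Bin}(g-1,s_j)$, where $s_j=(1-\beta)^{m_j}$. By (12), $s_j\ge e^{-1}n^{-1+\eta/4}$. Hence $h$ uses the true feature of group $j$ with probability

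$$\mathbb E\,\frac1{1+\mathrm{Bin}(g-1,s_j)}\le\frac1{gs_j}\le2ep\,n^{-\eta/4}.$$

Summing over $j$, we find that with probability $1-o(1)$ the hypothesis uses no true feature.

In that case $h$ outputs $0$ on the special instance. It also outputs $0$ with probability at least $\beta$ on a draw of each type $j$. Its error is at least

$$\mu+(1-\mu)(1-\zeta)\beta\ge(1-\zeta)\epsilon'>\epsilon.$$

The overall failure probability is at least $2\delta(1-o(1))>\delta$. □

We can now compare the bias with the optimum. Let $2^p=o(d)$ and $\epsilon\to0$. If $\Lambda=o(d)$, Theorems 2 and 3 give $m_L/m^*\to2\ln2$. If $\delta=n^{-\gamma p}$ for a fixed $\gamma>0$, then

$$\frac{\epsilon m^*}d\to\min_{0<\lambda\le1}\frac{\gamma\ln2+\phi(\lambda/2)}\lambda,$$

while $\epsilon m_L/d$ tends to the value at $\lambda=1$.

The derivative of this objective has the sign of $\frac\lambda{2-\lambda}-\phi(\lambda/2)-\gamma\ln2$, which increases with $\lambda$. So $m_L\sim m^*$ exactly when $\gamma\ge\frac1{\ln2}-1$.

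## 6 Implementing the Algorithms Without Random Choices

In [1], the success probability is taken over the sample alone. We now show that Theorem 2 also holds under that convention. Our algorithms ignore the order in which the examples arrive, so that order can supply their coins. The construction combines Elias's method of extracting random bits [8] with small, almost independent sample spaces [15].

**Definition:** Let $(\xi_X)_{X\in U_n}$ be a table of independent uniform elements of $\{1,\dots,q\}$. A consistent algorithm is *$q$-local* if each value $h(X)$ is determined by $X$, the set of distinct examples, and a single table entry. The position of that entry may depend on $X$ and on the set of distinct examples. □

**Lemma 5** *Let $q$ be fixed, $\epsilon m\to\infty$ and $\ln n=O(\epsilon m)$. Suppose that, for all targets in a class and all $D$, a $q$-local algorithm satisfies*

$$\Pr[\mathrm{error}>u]\le\delta_0e^{-s(u-\epsilon)}\qquad(u\ge0),$$

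*where $s=\Theta(m)$ and $\delta_0\ge(1-\epsilon)^m$. Then the table can be chosen as a deterministic function of the sample so that the failure probability is at most $\delta_0e^{o(\epsilon m)}$.*

**Proof:** Put $j=\lceil s\epsilon\rceil$, $r=\lceil\epsilon m/\sqrt{\ln(\epsilon m)}\rceil$ and $R=r!$. Then $r=o(\epsilon m)$ and $\ln R/(\epsilon m)\to\infty$.

There is a list of $R$ tables in which any prescription of values at $i\le j$ distinct positions is met by at most a fraction $2q^{-i}$ of the tables. Indeed, by the Chernoff bound, a random list fails this condition with probability at most $(q2^n)^j\exp(-Rq^{-j}/3)<1$. Fix such a list.

Suppose the sample has at least $r$ distinct instances. It then has at least $R$ distinct rearrangements, all equally likely. Select the table by taking the lexicographic rank of the observed arrangement modulo $R$. Given the multiset of examples, each entry of the list is selected with probability at most $2/R$.

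The $j$-th power of the error is a nonnegative combination of indicators of prescriptions at no more than $j$ positions. Its conditional expectation is therefore at most four times that of the randomized algorithm. By Markov's inequality and Stirling's formula, these samples contribute at most

$$4\epsilon^{-j}\int_0^\infty ju^{j-1}\delta_0e^{-s(u-\epsilon)}\,du=4\delta_0\,\frac{e^{s\epsilon}j!}{(s\epsilon)^j}=O(\sqrt j)\,\delta_0$$

to the failure probability.

If the sample has fewer than $r$ distinct instances, use any table. By consistency, failure requires the unseen instances to have mass greater than $\epsilon$ throughout the sampling. While this is so, each draw is new with conditional probability greater than $\epsilon$. These samples therefore contribute at most

$$\Pr[\mathrm{Bin}(m,\epsilon)<r]\le(1-\epsilon)^m\sum_{i\le r}\frac{(2\epsilon m)^i}{i!}\le(1-\epsilon)^m\left(\frac{2e\epsilon m}r\right)^r\le\delta_0e^{o(\epsilon m)}.\qquad\square$$

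**Theorem 4** *Both asymptotic sample sizes in Theorem 2 are attained by deterministic algorithms. In case (ii), the algorithm implements MIN-FEATURES.*

**Proof:** RANDOM-FILL is $2$-local: index the coin of a cell by the member of that cell whose features outside $Q$ are all $0$. Lemma 4 has the form required by Lemma 5, with $s=\lambda(1-\lambda)m$. The slack in (11) absorbs the factor $e^{o(\epsilon m)}$. This proves case (ii).

For case (i), fix $0<\eta<1$ and an even integer $q\ge4/\eta$. Put $b=d+2^p$. By Lemma 1(c), choose $\lambda\ge\eta$ at which the objective in (2) is at most $(1+\eta)M(b,\epsilon,\delta)$.

Round the probabilities in ORDERED-VOTE away from $1/2$ to multiples of $1/q$. The resulting algorithm is $q$-local. Each probability of a wrong guess grows by at most a factor $1+2/q$.Thus (5) holds with the same $a$ and with $\lambda'=\lambda/(1+2/q)$ in place of $\lambda$. The proof of Lemma 2 gives, for $0\le u<1$,

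$$\Pr[\mathrm{error}>u]\le e^{b\phi(\lambda/2)}(1-\lambda'u)^m\le\delta_0e^{-s(u-\epsilon)},$$

where $\delta_0=e^{b\phi(\lambda/2)-m\phi(\lambda'\epsilon)}$ and $s=\lambda'm/(1-\lambda'\epsilon)$. For $u\ge1$ the probability is zero.

Take $m=\lceil(1+\eta)^3M(b,\epsilon,\delta)\rceil$. By (3),

$$m\,\phi(\lambda'\epsilon)\ge(1+\eta)\big(\Lambda+b\,\phi(\lambda/2)\big),$$

so $\delta_0\le\delta e^{-\Omega(\epsilon m)}$. Moreover $\epsilon m=\Omega(d+\Lambda)$, so Lemma 5 applies. Since $\eta$ is arbitrary, the theorem follows from Lemma 1(b). □

## 7 Summary and Conclusion

We have replaced the constant-factor characterization of [1] by an asymptotically exact one whenever the truth-table term is negligible or dominant. Section 3 introduced ORDERED-VOTE. Section 4 proved the sharp form of the Occam's razor bound and determined the optimal sample size for $C_{n,p}$. Section 5 found the sample size of every implementation of MIN-FEATURES when the table term is negligible, together with the confidence level at which the bias becomes optimal. Section 6 removed the need for random choices.

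Three questions remain open:

- What is the constant when $2^p$ and $d+\Lambda$ have the same order? For fixed $\delta$, $n\to\infty$ and $2^p=\Theta(d)$, our proofs give
$$(1-o(1))\max\{d,\,2^p/e\}\le2\epsilon m^*\le(1+o(1))(d+2^p).$$
At any fixed relative precision, this gap affects only a bounded number of values of $p$ for each $n$, all near $\log_2\log_2n+\log_2\log_2\log_2n$.

- Can the optimal leading terms be attained in substantially less time than a search through all sets of $p$ features?

- What is the corresponding formula when the labels are noisy? The induction in Lemma 2 relies on the target never being deleted from $V$.

## References

[1] H. Almuallim and T. G. Dietterich, Learning Boolean Concepts in the Presence of Many Irrelevant Features, *Artif. Intell.*, 69 (1994) 279–305.

[2] P. Auer and R. Ortner, A New PAC Bound for Intersection-Closed Concept Classes, *Machine Learning*, 66 (2007) 151–163.

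[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Occam's Razor, *Information Processing Letters*, 24 (1987) 377–380.

[4] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, Proper Learning, Helly Number, and an Optimal SVM Bound, in: *Proceedings COLT* (2020).

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth, How to Use Expert Advice, *J. ACM*, 44 (1997) 427–485.

[6] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition* (Springer, 1996).

[7] A. Ehrenfeucht, D. Haussler, M. Kearns and L. G. Valiant, A General Lower Bound on the Number of Examples Needed for Learning, *Information and Computation*, 82 (1989) 247–261.

[8] P. Elias, The Efficient Construction of an Unbiased Random Sequence, *Ann. Math. Statist.*, 43 (1972) 865–870.

[9] S. Floyd and M. Warmuth, Sample Compression, Learnability, and the Vapnik-Chervonenkis Dimension, *Machine Learning*, 21 (1995) 269–304.

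[10] S. Hanneke, The Optimal Sample Complexity of PAC Learning, *J. Machine Learning Research*, 17 (2016); arXiv:1507.00473.

[11] D. Haussler, M. Kearns and R. Schapire, Bounds on the Sample Complexity of Bayesian Learning Using Information Theory and the VC Dimension, *Machine Learning*, 14 (1994) 83–113.

[12] N. Littlestone, From On-Line to Batch Learning, in: *Proceedings COLT* (1989) 269–284.

[13] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (North-Holland, 1977).

[14] E. Mossel, R. O'Donnell and R. Servedio, Learning Functions of $k$ Relevant Variables, *J. Comput. System Sci.*, 69 (2004) 421–434.

[15] J. Naor and M. Naor, Small-Bias Probability Spaces: Efficient Constructions and Applications, *SIAM J. Comput.*, 22 (1993) 838–856.

[16] G. Vardi, Hardness of Learning Juntas and Decision Trees from Subexponential LWE, arXiv:2611.41514 (2026).
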